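# Linking Univariate D-vines with Spillovers: A Complete Class of Markov Models with Prescribed Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Copula models for multivariate time series usually fit each series separately and then link the innovations. The price is the assumption that no series helps to forecast another. We show that this assumption can be dropped without changing the marginal models. Given univariate D-vine Markov chains, we link them by copulas placed at finitely many leads and lags. For every choice of positive link densities the result, called a ladder, is a stationary ergodic Markov chain with an explicit likelihood. Its components have exactly the prescribed laws and may Granger-cause one another. Our main theorem shows that ladders with conditional links are complete: in any dimension, every stationary process with the prescribed margins is a limit of ladders. Under finite information conditions the loss in expected log-likelihood per observation also tends to zero, whereas a model without spillovers loses at least the transfer entropy. For two series, any finite list of cross-moments in the interior of its feasible region is matched exactly. Gaussian links give margin-closed vector autoregressions with the largest possible number of cross parameters. The construction also applies to ARMA and GARCH margins.

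*Keywords*: multivariate time series, D-vine, Granger causality, closure under margins, Markov chains, joinings

## 1 Introduction

The appeal of a copula is that margins and dependence can be chosen separately, and that nothing is lost by doing so. For time series the margins are whole univariate processes. One would like to choose a Markov model for each series and then add whatever cross-dependence is compatible with these choices. The joint model should remain a Markov chain whose likelihood can be written down.

The standard solution links the one-step innovations by a copula (Chen and Fan, 2006; Patton, 2006). Zhao, Shi and Zhang (2018) develop it for D-vine margins of arbitrary order. They call the univariate model a uDvine and the linked model a CuDvine. The construction rests on their assumption A1, under which the past of the other series is useless for forecasting any given series. They note that A1 may look restrictive and defend it by its tractability and empirical record. It excludes every spillover.

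Models that allow spillovers generally give up the margins. In the multivariate vines of Smith (2015), Beare and Seo (2015) and Nagler, Krüger and Min (2022), a single series is only a function of a Markov chain, and its law cannot be prescribed. The difficulty is classical: the requirement that a function of a Markov chain be Markov imposes nonlinear constraints (Kemeny and Snell, 1960).

Two lines of work come closest to our question. Bielecki, Jakubowski and Niewęgłowski (2013) study finite-state chains with Markov components and show that A1 is not necessary. Zhang, Joe and Nolde (2024) construct Gaussian vector autoregressions (VARs) whose components are autoregressions of the same order, with one free cross parameter for each pair of series. These results leave open how much cross-dependence a Markov model with prescribed Markov margins can carry.

We show that it can carry all of it, and we give a construction that does so. There are three contributions.

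1. We construct the ladder, which links two chains by a pair copula at each of finitely many lags. The links are unconstrained, the margins are exact and the transition density is a finite product (Theorem 1). Ladders are characterized by three independence properties (Theorem 2).
2. We prove that every stationary process with the given margins, in any dimension, is a limit of ladders (Theorem 3). The target need not be Markov or ergodic. To our knowledge, it was not known that Markov chains with exactly these margins are dense at all.
3. For Gaussian margins we show that ordinary Gaussian pair copulas already reach every interior cross-covariance pattern. We also show that the joint order must grow for this to be possible (Theorem 4).

Section 2 introduces the model and Section 3 establishes its completeness. Section 4 treats the Gaussian case and Section 5 concludes. All proofs are in the supplementary material at the end.

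## 2 The Ladder Time Series Model

### 2.1 Background

A *regular chain* is a strictly stationary Markov chain of finite order on $(0,1)^a$ whose finite-dimensional laws have strictly positive densities. On the uniform scale, every uDvine($p$) with positive pair-copula densities is a regular chain. A regular chain is $\beta$-mixing, hence ergodic (see Bradley, 2005, Section 3). Its time reversal is a regular chain of the same order.

A *joining* of several stationary processes is a stationary joint law under which each process keeps its own law. We write $\mu$ for the independent joining and $\Gamma_n$ for the law of $n$ consecutive observations under a joining $\Gamma$. A joining satisfies **A1** if the conditional law of each component given the joint past equals its conditional law given its own past. Identities between densities hold almost everywhere.

For a positive density $\varphi$ on $(0,1)^a$, let $R[\varphi]$ be its Rosenblatt transform, the vector of successive conditional distribution functions. It is a bijection, up to null sets, that carries $\varphi$ to the uniform law. For $a=1$ it is the distribution function.

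A *link* is a positive measurable function $c(u,v\mid z)$, with $u\in(0,1)^a$ and $v\in(0,1)^{a'}$, such that
$$\int c(u,v\mid z)\,du=\int c(u,v\mid z)\,dv=1 .$$
Its $h$-functions are
$$h(u\mid v,z)=R[c(\cdot,v\mid z)](u),\qquad \tilde h(v\mid u,z)=R[c(u,\cdot\mid z)](v).$$
For $a=a'=1$ a link is a conditional pair-copula density, as in Joe (1996) and Aas et al. (2009). In higher dimensions it is the density of a linkage in the sense of Li, Scarsini and Shaked (1996). A link is *simplified* if it does not depend on $z$.

### 2.2 Model specification

Let $X$ and $Y$ be regular chains of order at most $p$. Denote their transition densities by $f$ and $g$, and the backward transition density of $Y$ by $\tilde g$. We use the forward innovations of $X$ and the backward innovations of $Y$:
$$\xi_t=R[f(\cdot\mid X_{t-1},\dots,X_{t-p})](X_t),\qquad \eta_s=R[\tilde g(\cdot\mid Y_{s+1},\dots,Y_{s+p})](Y_s).$$
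For uDvines both are computed by the usual $h$-function recursion.

Choose integers $k_0\le k_1$ of either sign, a memory $m\ge p$, and links $c_{k_0},\dots,c_{k_1}$. Put $c_k\equiv1$ for all other $k$. The link $c_k$ joins $X_t$ to $Y_s$ when $t-s=k$, and may depend on
$$z_{t,s}=(X_{t-m},\dots,X_{t-1},Y_{s+1},\dots,Y_{s+m}).$$
Set $u_{t,s}=\xi_t$ and $v_{t,s}=\eta_s$ for $t-s\le k_0$. For $k=t-s\ge k_0$ define recursively
$$u_{t,s-1}=h_k(u_{t,s}\mid v_{t,s},z_{t,s}),\qquad v_{t+1,s}=\tilde h_k(v_{t,s}\mid u_{t,s},z_{t,s}).\tag{1}$$
Finally, let
$$c_{t,s}=c_{t-s}(u_{t,s},v_{t,s}\mid z_{t,s}),\qquad L_{t,s}=\prod_{t'\le t,\ s'\ge s}c_{t',s'},\qquad \mathcal G_{t,s}=\sigma(X_{\le t},Y_{\ge s}).\tag{2}$$
Only finitely many factors of $L_{t,s}$ differ from one.

**Example 1.** Take simplified links $c_-$ at lag $-1$ and $c_+$ at lag $1$. Time $t$ then contributes the factor
$$c_-(\xi_t,\eta_{t+1})\;c_+\big(h_-(\xi_t\mid\eta_{t+1}),\ \tilde h_-(\eta_{t-1}\mid\xi_{t-2})\big).$$
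Suppose both margins are standard Gaussian white noise and the links are Gaussian with parameters $\varrho_-$ and $\varrho_+$. Then
$$\operatorname{Corr}(X_t,Y_{t+1})=\varrho_-,\qquad \operatorname{Corr}(X_t,Y_{t-1})=(1-\varrho_-^2)\varrho_+ .$$
When both parameters are nonzero, each series forecasts the other, although neither forecasts itself.

### 2.3 Stationarity, margins and the Markov property

**Theorem 1.** *For every choice of links there is a unique law of $(X,Y)$ whose restriction to each $\mathcal G_{t,s}$ has density $L_{t,s}$ with respect to $\mu$. It has the following properties.*

*(i) It is a joining of $X$ and $Y$.*

*(ii) It is a regular chain. With $t'=t-k_0+m$, the process $(X_t,Y_{t'})$ is Markov of order $k_1-k_0+m$, with transition density*
$$f(X_t\mid X_{t-1},\dots,X_{t-p})\;g(Y_{t'}\mid Y_{t'-1},\dots,Y_{t'-p})\prod_{k=k_0}^{k_1}c_{t,t-k}.\tag{3}$$

*(iii) The conditional density of $(u_{t,s},v_{t,s})$ given $\mathcal G_{t-1,s+1}$ is $c_{t-s}(\cdot,\cdot\mid z_{t,s})$. For scalar series, $c_{t-s}$ is the conditional copula density of $(X_t,Y_s)$ given $X_{<t}$ and $Y_{>s}$.*

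We call this law a *ladder*. By (ii), the construction can be repeated. A ladder of $d$ series $Y^1,\dots,Y^d$ is a joining in which, for each $j<d$, the block $W^{j+1}=(Y^1,\dots,Y^{j+1})$ is a ladder of $W^j$ and $Y^{j+1}$.

**Remark 1.** Formula (3) needs one density and two $h$-function evaluations per link and time point. The margins are unchanged, so the first-stage estimators of Zhao, Shi and Zhang (2018) and their asymptotic theory apply as they stand.

To characterize ladders, call a joining of $X$ and $Y$ *banded* if its finite-dimensional laws have positive densities and, for some $K\ge0$ and all $t,s$:

- **(B1)** $X_{\le t}$ and $Y_{>t+K}$ are independent;
- **(B2)** $X_{\le t}$ and $Y_{>t+K}$ are independent given $Y_{\le t+K}$;
- **(B3)** $X_{<s-K}$ and $Y_{\ge s}$ are independent given $X_{\ge s-K}$.

These conditions remain valid when $K$ is increased. They limit the reach of a spillover without forbidding it.

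**Theorem 2.** *(i) A joining of two regular chains is a ladder if and only if it is banded and Markov of finite order.*

*(ii) For every banded joining $\Gamma$ and every $n$, there is a ladder $M$ with $M_n=\Gamma_n$.*

*(iii) For every $n$, the set of laws $M_n$ of ladders of $X$ and $Y$ is convex.*

### 2.4 Relationship with existing modeling approaches

The vines of Smith (2015), Beare and Seo (2015) and Nagler, Krüger and Min (2022) interleave the series, so that time windows are sub-vines. The model of Brechmann and Czado (2015) contains one series as a sub-vine, but need not be stationary. A ladder places the two series end to end, in the D-vine order
$$\dots,X_{t+1},X_t,X_{t-1},\dots;\quad \dots,Y_{s+1},Y_s,Y_{s-1},\dots$$
Both series are then sub-vines. Stationarity comes from letting the links depend only on the lag and confining them to a band.

Conditions (B2) and (B3) are delayed forms of the two classical sufficient conditions for a function of a Markov chain to be Markov (Kemeny and Snell, 1960; Rogers and Pitman, 1981). Diaconis and Fill (1990) also use the two together. For Gaussian links, recursion (1) is Schur's algorithm up to conventions; see Tao and Thiele (2012) for its two-sided form.

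## 3 Completeness

### 3.1 The cost of assumption A1

Let $\mathbf Y=(Y^1,\dots,Y^d)$ have regular chains on $(0,1)$ as components, and let $\Gamma$ be its true law. With $D$ denoting Kullback–Leibler divergence, we measure the loss from using a model $M$ by
$$\bar D(\Gamma\|M)=\limsup_{n\to\infty}n^{-1}D(\Gamma_n\|M_n).$$
This is the shortfall in expected log-likelihood per observation. The transfer entropy into series $i$ is the conditional mutual information
$$T_i=I(Y^i_0;\mathbf Y_{<0}\mid Y^i_{<0}).$$
It vanishes exactly when the other series do not Granger-cause $Y^i$.

**Proposition 1.** *Every joining $M$ that satisfies A1 has $\bar D(\Gamma\|M)\ge\max_iT_i$.*

The bound covers every CuDvine with the true margins, however flexible or time-varying its copula.

### 3.2 Approximation by ladders

Put $I_n=D(\Gamma_n\|\mu_n)$ and $\bar I(\Gamma)=\lim_n I_n/n$. The limit exists in $[0,\infty]$, because $\mu$ is Markov and so finite increments of $I_n$ are eventually nondecreasing. Let $\mathcal E_i=I(Y^i_{\le0};Y^i_{>0})$ be the information between the past and the future of series $i$. For a uDvine($p$), the chain rule gives $\mathcal E_i=\sum_{k=1}^p k\,\iota_k$, where $\iota_k$ is the mutual information of the pair copula in tree $k$.

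**Theorem 3.** *Let $Y^1,\dots,Y^d$ be regular chains on $(0,1)$ and let $\Gamma$ be any joining of them. There are ladders $M^{(1)},M^{(2)},\dots$ with exactly these margins such that, as $j\to\infty$:*

*(i) $M^{(j)}_n\to\Gamma_n$ weakly for every $n$;*

*(ii) $M^{(j)}_n\to\Gamma_n$ in total variation for every $n$, if the finite-dimensional laws of $\Gamma$ are absolutely continuous;*

*(iii) $\bar D(\Gamma\|M^{(j)})\to0$, if $\bar I(\Gamma)$ and $\mathcal E_1,\dots,\mathcal E_d$ are finite.*

The usual Markov approximation of $\Gamma$ does not prove this, because it generally changes the laws of the components. Coupling the series block by block, as in Gray, Neuhoff and Shields (1975), preserves those laws. It does not give a Markov chain, since the positions of the blocks are hidden. Our proof reads these positions from rare values of the first series. This use of markers is borrowed from finitary coding (Keane and Smorodinsky, 1979).

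**Corollary 1.** *Let $d=2$ and let $\phi$ be a bounded continuous vector-valued function of finitely many observations. Every point in the relative interior of $\{E_\Gamma\phi:\Gamma\text{ is a joining}\}$ equals $E_M\phi$ for some ladder $M$.*

For instance, any such vector of Spearman cross-correlations at finitely many leads and lags is attained exactly.

Theorem 3 also shows that optimizing a bounded continuous cost of finitely many observations over ladders gives the same value as optimizing over all joinings. For finite-state chains, an optimum need not be attained by a Markov joining (Ellis, 1976). The restriction to couplings that satisfy A1 is studied by O'Connor, McGoff and Nobel (2022).

### 3.3 ARMA and GARCH margins

Suppose now that $Y^i_t=G_i(V^i_t,V^i_{t-1},\dots)$, where $G_i$ is measurable and $V^i$ is i.i.d. uniform. Suppose also that $V^i$ can be recovered from $Y^i$ by a time-invariant rule. This covers the usual causal and invertible ARMA and GARCH models with continuous innovations. Each $V^i$ is a regular chain, so the innovations can be linked by a ladder.

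**Corollary 2.** *Linking $V^1,\dots,V^d$ by a ladder gives a stationary ergodic joining of $Y^1,\dots,Y^d$. Every joining of $Y^1,\dots,Y^d$ is a weak limit of joinings of this form.*

If all links are simplified and placed at lag zero, the innovation vectors are i.i.d. with an arbitrary positive copula density. This is the static model of Chen and Fan (2006), or the static CuDvine when the margins are uDvines of the above form. Links at other lags add spillovers and leave every marginal model intact.

## 4 Gaussian Margins

Let $X$ and $Y$ be stationary Gaussian autoregressions of order at most $p$, with polynomials $\Phi$ and $\Psi$. A *Gaussian ladder* uses simplified Gaussian pair copulas with arbitrary parameters $\varrho_k\in(-1,1)$. On the normal scale recursion (1) is linear, so a Gaussian ladder is a Gaussian VAR.

**Theorem 4.** *(i) Fix $n$ and consider the vectors $(\operatorname{Cov}(X_t,Y_{t-k}))_{|k|\le n}$ generated by all joinings of $X$ and $Y$. Every point in the relative interior of this set is attained by a Gaussian ladder.*

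*(ii) Suppose $\Phi$ and $\Psi$ have degree $p$ and no common zero. A Gaussian VAR($p+n$) with nonsingular innovations and these margins is determined, up to finitely many choices, by $n+1$ real numbers. Gaussian ladders with links at lags $p,\dots,p+n$ form an identifiable $(n+1)$-parameter family of such VARs.*

The case $n=0$ of (ii) explains why Zhang, Joe and Nolde (2024) obtain one cross parameter: for such margins no second parameter is available at order $p$. Each further parameter requires one more lag, and ladders attain this bound.

**Example 2.** Let $X$ be a Gaussian AR(1) process with coefficient $\theta$, let $Y$ be Gaussian white noise, and let both have unit variance. Under A1, $Y_t$ is independent of $X_{t-1}$, so
$$\operatorname{Corr}(X_t,Y_t)\le\sqrt{1-\theta^2}.$$
Over all joinings the maximum is attained at unit coherence and zero phase, and equals
$$\frac{\sqrt{1-\theta^2}}{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{|1-\theta e^{i\omega}|}.$$
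Gaussian ladders attain every correlation of smaller absolute value. At $\theta=0.9$ the two bounds are about $0.44$ and $0.63$, and their ratio diverges as $\theta\to1$. Thus A1 restricts even the contemporaneous dependence, and joinings that satisfy it are not dense.

## 5 Conclusion

Prescribed Markov margins, a Markov joint law and an explicit likelihood are together compatible with every feasible form of stationary cross-dependence, to any accuracy. Ladders achieve this with unconstrained links.

The results have limits. Outside the Gaussian case, our completeness proof uses links that depend on their conditioning variables, and it gives no rate for the number of links needed. For $d\ge3$, the single series and the blocks $W^j$ are Markov, but other subvectors need not be. We have not developed asymptotic theory for estimating the links.

## Supplementary Material

### S1 Proof of Theorem 1

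By induction in (1), $u_{t,s}$ is a function of $(X_{\le t},Y_{>s})$ and $v_{t,s}$ is a function of $(X_{<t},Y_{\ge s})$. Fix the values of $X_{<t}$ and $Y_{>s}$, and define
$$\varphi_{t,s}=f(X_t\mid X_{<t})\frac{L_{t,s+1}}{L_{t-1,s+1}},\qquad \psi_{t,s}=\tilde g(Y_s\mid Y_{>s})\frac{L_{t-1,s}}{L_{t-1,s+1}}.$$
These are functions of $X_t$ and of $Y_s$, respectively. We prove the following statement by induction on $k=t-s$.

**(H)** *Both $\varphi_{t,s}$ and $\psi_{t,s}$ are probability densities. The maps $X_t\mapsto u_{t,s}$ and $Y_s\mapsto v_{t,s}$ are bijections, up to null sets, that carry them to uniform laws.*

For $k\le k_0$ all the $L$'s involved equal one, and (H) is the definition of the innovations.

Assume (H) at lag $k$. By (2), $c_{t,s}=L_{t,s}L_{t-1,s+1}/(L_{t-1,s}L_{t,s+1})$, and so
$$c_{t,s}\,\varphi_{t,s}\,\psi_{t,s}=f(X_t\mid X_{<t})\,\tilde g(Y_s\mid Y_{>s})\,\frac{L_{t,s}}{L_{t-1,s+1}}.\tag{4}$$
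Since $c_k$ has uniform margins, the left side is a density of $(X_t,Y_s)$ with margins $\varphi_{t,s}$ and $\psi_{t,s}$. Integrating out one variable at a time gives
$$E_\mu[L_{t,s}\mid\mathcal G_{t-1,s}]=L_{t-1,s},\qquad E_\mu[L_{t,s}\mid\mathcal G_{t,s+1}]=L_{t,s+1}.\tag{5}$$

Under (4), the conditional density of $X_t$ given $Y_s$ is $c_{t,s}\varphi_{t,s}=\varphi_{t,s-1}$. Under this density $u_{t,s}$ has density $c_k(\cdot,v_{t,s}\mid z_{t,s})$, so $u_{t,s-1}$ is uniform by (1). Symmetrically, $c_{t,s}\psi_{t,s}=\psi_{t+1,s}$, and $v_{t+1,s}$ is uniform under this density. This proves (H) at lag $k+1$.

By (5), the measures $L_{t,s}\mu$ on $\mathcal G_{t,s}$ are consistent probability measures. Kolmogorov's theorem, applied to their restrictions to finite windows, gives a unique law extending them. It is stationary because the construction commutes with time shifts. For $t-s<k_0$ we have $L_{t,s}=1$, so $X_{\le t}$ and $Y_{\ge s}$ have their prescribed laws. This proves (i).

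Part (iii) follows from (4) and (H). For scalar series the maps in (H) are increasing, so they are the conditional distribution functions.

For (ii), the recursion shows that
$$L_{t,s}\text{ involves only }X_{[s+k_0-m,\;t]}\text{ and }Y_{[s,\;t-k_0+m]}.\tag{6}$$
Hence $L_{t,s}$ is also the density, relative to $\mu$, of the law of $(X_{\le t},Y_{[s,t']})$. For all sufficiently negative $s$,
$$L_{t,s}/L_{t-1,s}=\prod_{k=k_0}^{k_1}c_{t,t-k}.$$
So (3) is the conditional density of $(X_t,Y_{t'})$ given $(X_{<t},Y_{[s,t')})$, and therefore given the whole past of the shifted process. It involves only $X_{[t-k_1+k_0-m,\,t]}$ and $Y_{[t-k_1,\,t']}$. This gives the stated order.

Any block of $k_1-k_0+m+|m-k_0|$ consecutive values of $(X,Y)$ contains $k_1-k_0+m$ consecutive values of the shifted process. These separate the values of $(X,Y)$ before the block from those after it. Each remaining variable in the block lies on one side of the separator, so conditioning on it preserves the conditional independence. Thus $(X,Y)$ is Markov of finite order. Its densities are positive because $L_{t,s}>0$. ∎

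### S2 Proof of Theorem 2

A ladder is Markov by Theorem 1. Take $K\ge\max(m-k_0,0)$. Then (B1) holds because $L_{t,s}=1$ for $t-s<k_0$. By (6), multiplication by $L_{t,s}$ changes neither of the conditional laws of $Y_{>t+K}$ and $X_{<s-K}$ that appear in (B2) and (B3). So a ladder is banded.

Conversely, let $\Gamma$ be banded, and let $t-s\ge-K$. By (B2) and the Markov property of $Y$, the conditional law of $Y_{>t+K+p}$ given $(X_{\le t},Y_{[s,t+K+p]})$ is the same as under $\mu$. By (B3) and the Markov property of $X$, so is the conditional law of $X_{<s-K-p}$ given $(X_{[s-K-p,t]},Y_{\ge s})$.

Thus $\Gamma$ has a positive density $L^*_{t,s}$ on $\mathcal G_{t,s}$ relative to $\mu$. It is the ratio of the densities of $(X_{[s-K-p,t]},Y_{[s,t+K+p]})$ under $\Gamma$ and $\mu$. For $t-s<-K$ we have $L^*_{t,s}=1$ by (B1).

Put $k_0=-K$, and suppose that links at lags below $k$ have been chosen so that $L=L^*$ at those lags. For $t-s=k$, the functions $\varphi_{t,s}$ and $\psi_{t,s}$ are then the conditional densities under $\Gamma$ of $X_t$ and $Y_s$ given $\mathcal G_{t-1,s+1}$. By (H), $u_{t,s}$ and $v_{t,s}$ are each conditionally uniform.

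Their joint conditional density is positive and involves finitely many conditioning variables, because $L^*$ and the maps (1) do. By stationarity it depends on $(t,s)$ only through $k$. It is therefore a link $c_k$, once $m$ is large enough. With this choice, (4) gives $L_{t,s}=L^*_{t,s}$.

Stopping at lag $n$ gives a ladder that agrees with $\Gamma$ on $\mathcal G_{n,1}$. This proves (ii).

If $\Gamma$ is Markov of order $r$ and $t-s>r$, then $\mathcal G_{t-1,s+1}$ contains both series at $r$ consecutive times between $s$ and $t$. Hence $X_t$ and $Y_s$ are conditionally independent and $c_{t-s}\equiv1$. The construction terminates, which proves (i).

Conditions (B1)–(B3) say that certain joint and conditional laws equal those under $\mu$. They are therefore preserved by mixing two joinings with a common $K$. So a mixture of two ladders is banded, and (iii) follows from (ii). ∎

### S3 Proof of Proposition 1

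Let $p$ bound the orders of the components. Expand $D(\Gamma_n\|M_n)$ by the chain rule and, in each term with $t>p$, retain only the coordinate $Y^i_t$. By A1, its conditional law under $M$ given $\mathbf Y_{[1,t-1]}$ is the transition law of $Y^i$. Hence
$$D(\Gamma_n\|M_n)\ge\sum_{t=p+1}^n I\big(Y^i_t;\mathbf Y_{[1,t-1]}\mid Y^i_{[t-p,t-1]}\big).$$
By stationarity and the Markov property of $Y^i$, the terms increase to $T_i$. ∎

### S4 Proof of Theorem 3

Fix $n$ and $\varepsilon\in(0,1/2)$, and let $p$ bound the orders of the components. We use integers $w\ge1$, $\ell>2w+n$ and $N\ge p$, and a number $\delta\in(0,1)$. All are chosen later. Put $b=\ell-2w$ and $\Lambda=\ell+p$.

**Step 1: blocks.** To each time $t$ attach three sets of times:

- the *interior* $J_t=(t,t+\ell]$;
- the *core* $(t+w,t+\ell-w]$, of length $b$;
- the *rim* $(t-p,t]\cup(t+\ell,t+\ell+p]$.

Call $\tau$ a *marker* if $Y^1_\tau\le\delta$. Let $E_t$ be the event that there is no marker in $(t-p,t+\ell]$ and at least one in $[t-N,t-p]$.

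Fix an offset $r\in\{0,\dots,\Lambda-1\}$. Call $t$ *active* if $E_t$ occurs and the last marker $\tau$ before $t$ satisfies $t-\tau\equiv r\pmod\Lambda$. Write $A_r$ for the event that $0$ is active with offset $r$. The events $A_r$ partition $E_0$.

Two active times $t<t'$ satisfy $t'-t\ge\Lambda$. This is clear if they have the same last marker. Otherwise a marker lies after $t+\ell$ and no later than $t'-p$. So active interiors are disjoint, and none meets the rim of another.

The *bridge* of component $i$ is the conditional law of its interior values given its rim values. For $i=1$ we also condition on the absence of markers in the interior.

Take a finite set of times. Condition on which of them are active and on all values outside those active interiors. Under $\mu$, the interiors are then independent across blocks and components, and follow their bridges. This follows from the Markov property, because activity depends only on the marker set. Once the interiors are known to be free of markers, their values have no further effect on activity.

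**Step 2: the model.** Let $\pi_i$ be the law of $b$ consecutive values of $Y^i$, and let $\kappa_i$ be the law of the core under the bridge. We use the same symbols for their densities.

If $\Gamma_b$ is absolutely continuous, put $\gamma=\Gamma_b$. Otherwise, partition $(0,1)^b$ into cubes of side at most $\varepsilon$, draw from $\Gamma_b$, and independently redraw each component from $\pi_i$ conditioned on its cube. Call the resulting law $\gamma$. In both cases $\gamma$ is an absolutely continuous coupling of $\pi_1,\dots,\pi_d$.

Draw a path from $\mu$. Replace the values in each active interior, independently across blocks, as follows.

1. Draw $(\theta_1,\dots,\theta_d)$ from $(1-\varepsilon)\gamma+\varepsilon\bigotimes_i\pi_i$.
2. Independently for each $i$, use $\theta_i$ as the core with probability $\min\{1,\kappa_i(\theta_i)/\pi_i(\theta_i)\}$. Otherwise draw the core from the density proportional to $(\kappa_i-\pi_i)^+$.
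3. Independently for each $i$, complete the interior from its bridge given the core.

Call the resulting stationary law $M$. The second operation carries $\pi_i$ to $\kappa_i$, so each component's interior again follows its bridge. The markers are unchanged. By Step 1, $M$ is a joining.

The first $j$ interiors have a joint density $q^{(j)}$ relative to the product of their bridges. It depends only on the cores and rims of those $j$ components. The product term in the first operation gives $q^{(j)}\ge\varepsilon$. The event that every $\theta_i$ is kept gives, for $q=q^{(d)}$,
$$q\ge(1-\varepsilon)\,\frac{\gamma}{\prod_i\pi_i}\prod_{i=1}^d\min\Big\{1,\frac{\pi_i}{\kappa_i}\Big\}.\tag{7}$$

**Step 3: each $W^j$ is a regular chain.** Let $q_t$ be $q^{(j)}$ evaluated on block $t$ if $t$ is active, and let $q_t=1$ otherwise. It depends on the times in $[t-N,t+\Lambda]$, whose number we denote by $R$.

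Only blocks whose interiors meet a finite interval $H$ affect the values in $H$. By Step 1, the density of $W^j_H$ relative to $\mu$ is
$$E_\mu\Big[\prod_{t:\,J_t\cap H\ne\emptyset}q_t\ \Big|\ W^j_H\Big].$$
For long $H$, the values to its left and right are conditionally independent under $\mu$. The density therefore equals
$$\alpha\,\alpha'\prod_{t:\,[t-N,t+\Lambda]\subset H}q_t.\tag{8}$$
Here $\alpha$ depends on the first $R$ values and $\alpha'$ on the last $R$. Both are bounded below by a positive constant that does not depend on $H$.

So the Lebesgue density of every long window is a product of positive factors, each involving at most $R$ consecutive times. Hence $W^j$ is a regular chain of order at most $R$.

**Step 4: $M$ is a ladder.** Write $W=W^j$ and $Y=Y^{j+1}$, and let $Y^0$ be the path of $Y$ before replacement. The path $W$ is independent of $Y^0$ and determines the active times. Given $W$, we obtain $Y$ from $Y^0$ by redrawing each active interior with density $q^{(j+1)}/q^{(j)}$ relative to its bridge.

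Consider any collection of coordinates of $(W,Y)$. Suppose that within some interior it contains only coordinates of $W$, or only coordinates of $Y$. Then omitting the redrawing of $Y$ in that interior does not change the law of the collection. Indeed, conditionally on the active times and the outside values, blocks are independent, and the interior of $Y$ follows its bridge in either case.

Put $K=\ell+N$ and check the three conditions.

- *(B1).* No interior meets both $(-\infty,t]$ and $(t+K,\infty)$. So $(W_{\le t},Y_{>t+K})$ has the law of the independent pair $(W_{\le t},Y^0_{>t+K})$.
- *(B2).* To obtain the law of $(W_{\le t},Y)$, it suffices to redraw the interiors that meet $(-\infty,t]$. This uses only $W$ and $Y^0_{\le t+K}$, and changes no value after time $t+K-p$. So, given $W_{\le t}$ and $Y_{\le t+K}$, the values $Y_{>t+K}$ follow the transition law of $Y$.
- *(B3).* The conditional law of $Y_{\ge s}$ given $W$ involves only blocks starting at or after $s-\ell$. It therefore depends only on $W_{\ge s-K}$.

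By Step 3 and Theorem 2(i), $W^{j+1}$ is a ladder of $W^j$ and $Y^{j+1}$.

**Step 5: finite-dimensional laws.** Let $e=\sum_i\|\kappa_i-\pi_i\|_{TV}$, evaluated at the rim of block $0$. Given that this block is active and given its rim, its new core has a law within $\varepsilon+e$ of $\gamma$ in total variation.

The window $[1,n]$ lies in the core of block $t$ for $b-n+1$ values of $t$. At most one of these is active. It follows that $M_n$ is within $\varepsilon+\Delta_r$ of a mixture of length-$n$ window laws of $\gamma$, where
$$\Delta_r=\big[1-(b-n+1)\mu(A_r)\big]+\Lambda\,E_\mu[e;A_r].$$
The bracket is the probability that the window lies in no active core, so $\Delta_r\ge0$. If $\gamma=\Gamma_b$, the mixture is $\Gamma_n$. Otherwise it can be coupled to $\Gamma_n$ so that all coordinates differ by at most $\varepsilon$.

Averaging over the offset gives
$$\frac1\Lambda\sum_r\Delta_r=1-\frac{b-n+1}{\Lambda}\,\mu(E_0)+E_\mu[e;E_0].\tag{9}$$
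For fixed $w$ and $\ell$, let $\delta\to0$ and let $N\to\infty$ fast enough that $\mu(E_0)\to1$. This is possible because $Y^1$ is ergodic. In this limit the conditioning on the absence of markers disappears, and $\kappa_1$ converges to the ordinary conditional density of the core given the rim.

Let $\beta(w)$ bound the $\beta$-mixing coefficients of the components at gap $w$. The joint law of the left rim, core and right rim of one component is within $2\beta(w)$ of the product of their three laws. The law of the whole rim is within $\beta(w)$ of the product of the laws of its two halves. Thus
$$\limsup E_\mu[e;E_0]\le3d\,\beta(w).$$

Choose $w$ so that $3d\beta(w)<\varepsilon$, and $\ell$ so that $(b-n+1)/\Lambda>1-\varepsilon$. Then (9) is eventually below $2\varepsilon$. Some offset has $\Delta_r<2\varepsilon$, which gives the approximations needed for (i) and (ii).

**Step 6: likelihood.** Under the assumptions of (iii), the finite-dimensional laws of $\Gamma$ are absolutely continuous, so $\gamma=\Gamma_b$. Apply (8) with $j=d$, take logarithms and integrate with respect to $\Gamma$. Stationarity gives
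$$0\le\bar D(\Gamma\|M)\le\Delta'_r:=\bar I(\Gamma)-E_\Gamma[\log q;A_r].$$
The function $q$ does not depend on $r$. Hence
$$\frac1\Lambda\sum_r\Delta'_r=\bar I(\Gamma)-\frac1\Lambda E_\Gamma[\log q;E_0].\tag{10}$$

Take the same limit in $(\delta,N)$ as in Step 5. The event $E_0$ depends only on $Y^1$, so $\Gamma(E_0)\to1$. Since $\log q\ge\log\varepsilon$, Fatou's lemma and (7) give
$$\liminf E_\Gamma[\log q;E_0]\ge\log(1-\varepsilon)+I_b-\sum_iE\log^+\frac{\kappa_i}{\pi_i},$$
where $\kappa_1$ now denotes the limiting density.

The $i$th expectation involves only the law of $Y^i$. The negative part of a log-likelihood ratio has expectation at most one, so this expectation is at most $I(\text{core};\text{rim})+1$. By the chain rule,
$$I(\text{core};\text{rim})\le I(\text{core};\text{left rim})+I(\text{core},\text{left rim};\text{right rim})\le2\mathcal E_i .$$
The upper limit of (10) is therefore at most
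$$\bar I(\Gamma)-\frac{I_b}{\Lambda}+\frac{\log2+\sum_i(2\mathcal E_i+1)}{\Lambda}.$$
For fixed $w$, this tends to zero as $\ell\to\infty$.

Choose $\ell$ large, and then $\delta$ and $N$, so that the sum of (9) and (10) is below $3\varepsilon$. All the $\Delta_r$ and $\Delta'_r$ are nonnegative, so one offset satisfies $\Delta_r+\Delta'_r<3\varepsilon$. Letting $n\to\infty$ and $\varepsilon\to0$ produces a single sequence of ladders with all the stated properties. ∎

### S5 Proofs of the corollaries

*Corollary 1.* The values of $E_M\phi$ over ladders form a convex set by Theorem 2(iii). By Theorem 3(i), this set is dense in the set of values over all joinings. Convex subsets of a Euclidean space with the same closure have the same relative interior. ∎

*Corollary 2.* A ladder of the innovations is stationary and ergodic and leaves each $V^i$ i.i.d. This proves the first assertion.

A joining of the $Y^i$ determines a joining of the $V^i$, which is a weak limit of ladders by Theorem 3. Each $G_i$ can be approximated in probability by continuous functions of finitely many innovations. The error probability is the same under every joining, since the law of $V^i$ is fixed. Weak convergence therefore passes from the $V^i$ to the $Y^i$. ∎

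### S6 Proof of Theorem 4

(i) Take $\xi$ and $\eta$ on the standard normal scale. Then $X_t$ is linear in $\xi_{\le t}$ and $Y_s$ is linear in $\eta_{\ge s}$, with summable coefficients.

Under any joining, the two white noises have a cross-spectral density $\chi$, normalized so that $|\chi|\le1$. The cross-covariances of $X$ and $Y$ are linear functionals of $\chi$, continuous in $L^1$. Shrinking Fejér means slightly shows that $\chi$ is an $L^1$ limit of trigonometric polynomials with real coefficients and supremum norm below one. These polynomials form a convex set. As in Corollary 1, they generate every relatively interior vector of cross-covariances.

Such a polynomial, of degree $K$, defines a Gaussian joining with positive densities. In it, $\xi_{\le t}$ is independent of $\eta_{>t+K}$, which gives (B1).

The forward innovation of $Y$ at time $s$ is a function of $\eta_{\ge s-p}$. So the forward innovations after time $t+K+p$ are uncorrelated with $X_{\le t}$. They are also uncorrelated with $Y_{\le t+K+p}$, and hence independent of the two together. This gives (B2) with $K+p$ in place of $K$. The same argument for the backward innovations of $X$ gives (B3).

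Theorem 2(ii) now yields a ladder with the same cross-covariances at lags $|k|\le n$. Its links are conditional copulas of a Gaussian law, so they are Gaussian and simplified.

(ii) Let $F$ be the spectral density matrix of such a VAR. After absorbing constants into $\Phi$ and $\Psi$, we have $F_{11}=|\Phi|^{-2}$ and $F_{22}=|\Psi|^{-2}$ on the unit circle. The entries of $Q=F^{-1}$ are Laurent polynomials with real coefficients and degree at most $p+n$. Put
$$S=\frac{F_{11}F_{22}}{\det F}=\frac{Q_{11}}{|\Phi|^2}=\frac{Q_{22}}{|\Psi|^2}.$$

The zeros of $\Phi$ and $\Psi$ lie outside the unit disc and none is shared. Hence $\Phi(z)\Phi(1/z)$ and $\Psi(z)\Psi(1/z)$ have no common zero. It follows that $S$ is a symmetric Laurent polynomial of degree at most $n$, so it has $n+1$ real coefficients. It determines $Q_{11}$ and $Q_{22}$, and
$$|Q_{12}|^2=Q_{11}Q_{22}-\det Q=S(S-1)|\Phi\Psi|^2 .$$
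Only finitely many real Laurent polynomials of bounded degree have a given modulus on the unit circle. This proves the first assertion.

For the second, apply Theorem 1(ii) with $k_0=m=p$ and $k_1=p+n$. Then $t'=t$, so $(X_t,Y_t)$ is a Gaussian Markov chain of order $p+n$. Its $n+1$ parameters are identified by Theorem 1(iii). ∎
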